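# THE PRICE OF SLOW MIXING IN ADDITIVE KERNEL FORECASTING: MINIMAX RATES UNDER SOURCE CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang et al. (2022) study Huber additive models for time series without mixing conditions, and regard their slow rate $T^{-1/2}$ as the cost of that generality. We determine this cost for stationary series with i.i.d. innovations, a fixed number of covariates, and components satisfying a source condition of order $r\ge1/2$. Consider the mean squared one-step forecast error, with finite innovation variance and in the worst case over bounded kernels. Without mixing, the minimax rate is $T^{-1/2}$ for **every** $r$, although independent data allow $T^{-2r/(2r+1)}$. If each covariate has $\rho$-mixing time $\tau\le T$, the rate is
$$T^{-2r/(2r+1)}+T^{-1/2}(\tau/T)^{\min\{r,1\}-1/2}.$$
Both are cases of one formula, sharp up to constants. It also covers polynomial capacity conditions, infinite variance and, given at least two covariates, longer horizons. An online Huber forecaster that knows the model parameters attains it.

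## 1 INTRODUCTION

Kernel additive models are usually analysed under a source condition: each component lies in the range of the $r$-th power of its kernel integral operator. With independent data and bounded kernels, the optimal squared error is $T^{-2r/(2r+1)}$, which approaches the parametric rate as $r$ grows (Caponnetto & De Vito, 2007; Blanchard & Mücke, 2018).

Wang et al. (2022) bring this framework to heavy-tailed time series with no mixing assumption. They take $r\le1/2$, state a rate of $T^{-1/2}$ at best, and attribute its slowness to the lack of mixing. However, $T^{-1/2}$ is also the independent rate at $r=1/2$, and in well-specified regression mixing often affects only lower-order terms. One might therefore expect a smoother target or a better estimator to improve their exponent.

In the worst case, neither can. The source condition refers to the stationary distribution of the covariates. A forecaster must learn that distribution to exploit $r>1/2$, and a slowly mixing path need not reveal it. Our contributions, for stationary series with i.i.d. innovations and a fixed number of covariates, are the following.

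- *Lower bound for all forecasters*: Theorem 1 bounds the worst-case risk in terms of sample size, mixing time, smoothness, capacity, moments and horizon. Without mixing, every $r\ge1/2$ is as hard as $r=1/2$.
- *Matching algorithm*: Theorem 2 attains this bound with no logarithmic loss, for one-step forecasts or for any horizon with at least two covariates. It allows feedback from past innovations, and uses the mixing of each covariate separately.
- *Examples with fixed kernels*: For one kernel and any sequence of forecasters, Theorem 3 gives a single process and target that force error $T^{-1/2-o(1)}$ at all large $T$. Theorem 4 gives a barrier of $T^{-4/5}$ for the linear spline kernel without mixing.

**Related works**: The closest results are upper bounds. Blanchard & Zadorozhnyi (2019) analyse spectral methods through an effective sample size. Ziemann & Tu (2022) and Ziemann et al. (2024) confine mixing to a burn-in period and higher-order terms. Kachaiev et al. (2026a;b) treat kernel regression on Markov trajectories, and the second paper recovers the independent source–capacity rate in its leading term. Nagaraj et al. (2020) prove lower bounds involving the mixing time for finite-dimensional linear regression. Ridge regression saturates at $r=1$ (Li et al., 2023), but other algorithms avoid this. We know of no published minimax characterization in both the mixing time and the source exponent.

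Several of our tools are borrowed. Averaging an online predictor over shifted windows comes from Han et al. (2021; 2024), who also use slowly switching states in lower bounds. The updates are online Newton steps (Hazan et al., 2007). Correcting the intercept after a Huber fit follows Wang et al. (2021). Hiding information in an eigenvector is standard in lower bounds for principal components (Vu & Lei, 2013).

Table 1: How dependence enters related bounds

| | Data | Role of mixing |
|---|---|---|
| Blanchard & Zadorozhnyi (2019) | Weakly dependent | Effective sample size |
| Ziemann et al. (2024); Kachaiev et al. (2026b) | $\beta$-mixing; Markov | Burn-in and secondary terms |
| Wang et al. (2022), Theorem 1 | Stationary, $r\le1/2$ | Not assumed |
| This paper | Stationary, $r\ge1/2$ | Minimax rate at every mixing time |

Section 2 sets up the problem. Section 3 gives the forecaster and the minimax rate, Section 4 gives the examples, and Section 5 concludes. The proofs are in Appendices A–D.

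## 2 PRELIMINARY

We observe $(X^t,Y^t)_{t=1}^T$, where $X^t\in[0,1]^p$ and
$$Y^t=f^*(X^t)+\varepsilon^t,\qquad f^*(x)=\sum_{j=1}^pf_j^*(x_j).$$
Let $K_j$ be a continuous Mercer kernel on $[0,1]$ with feature map $\Phi_j(x)=K_j(x,\cdot)$. Let $\rho_j$ be the law of $X_j^t$, and $L_j$ the integral operator of $K_j$ on $L_2(\rho_j)$. Fix $b,c\in(0,1]$, $r\ge1/2$ and $\tau\in[1,\infty]$.

**Assumption 1.** *The process $(X^t,\varepsilon^t)_{t\in\mathbb Z}$ is strictly stationary. Each $\varepsilon^t$ is independent of $\mathcal F_t=\sigma(X^i,\varepsilon^{i-1}:i\le t)$, with $\mathbb E\varepsilon^t=0$ and $\mathbb E|\varepsilon^t|^{1+c}\le1$.*

This allows autoregression, asymmetric noise and, for $c<1$, infinite variance.

**Assumption 2.** *For each $j$, $K_j(x,x)\le1$ and $\operatorname{tr}L_j^b\le3$.*

For $b=1$ the trace bound is automatic, and only the boundedness assumed by Wang et al. (2022) remains.

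**Assumption 3.** *For each $j$, $f_j^*=L_j^rg_j$ with $\|g_j\|_{L_2(\rho_j)}\le1$.*

**Assumption 4.** *For each $j$ and $k\ge1$, the maximal correlation $\varrho_j(k)$ between $\sigma(X_j^t:t\le0)$ and $\sigma(X_j^t:t\ge k)$ is at most $e^{1-k/\tau}$.*

Taking $\tau=\infty$ removes this assumption. Even for finite $\tau$, the vector process need not mix.

**Definition 1.** *For a forecaster $\hat f$ built from the sample and a horizon $1\le h\le T$, let*
$$\mathcal R_h(\hat f)=\mathbb E\big(\hat f(X^{T+h})-f^*(X^{T+h})\big)^2,\qquad \mathcal M(T,\tau,h)=\sup_{K_1,\dots,K_p}\ \inf_{\hat f}\ \sup\ \mathcal R_h(\hat f).$$
*The inner supremum is over models satisfying Assumptions 1–4. The forecaster knows the kernels and $(r,b,c,\tau,h)$.*

When $X^{T+h}$ is independent of the sample, $\mathcal R_h$ is the expected squared $L_2$ error under the stationary law. That is the norm in Theorem 1 of Wang et al. (2022), but stationarity alone gives no rate in it. For example, let $X^t=X^0$ be uniform on two points with orthonormal features. The value of $f^*$ at the unvisited point is then never learned. We therefore measure error at the covariate that actually occurs.

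Constants in $\lesssim$ and $\asymp$ depend only on $p,r,b,c$. We write $s=r-1/2$.

## 3 METHOD

### 3.1 AN ONLINE HUBER ADDITIVE FORECASTER

Put
$$m=\max\{T/\tau,1\},\qquad \gamma=(1-b)\min\{(2r-2)_+,1\}.$$
For $\lambda\in(0,1]$, let $\bar\lambda=\max\{\lambda,1/m\}$ and $B(\lambda)=\bar\lambda^{2s}+\bar\lambda^\gamma/m$. From now on $\lambda$ is the unique solution of
$$T\lambda B(\lambda)=\lambda^{-b},\qquad\text{and}\qquad D:=\lambda^{-b}.\tag{1}$$
Since $B(\lambda)\asymp\lambda^{2s}+m^{-2s}+\lambda^\gamma/m+m^{-1-\gamma}$, we have
$$D\asymp T^{\frac b{2r+b}}+\Big(\frac Tm\Big)^{\frac b{1+b+\gamma}}+\Big(\frac T{m^{\min\{2r-1,\,1+\gamma\}}}\Big)^{\frac b{1+b}}.\tag{2}$$

If $h>T/16$, the forecaster outputs zero. Otherwise let $n=\lfloor T/4\rfloor$ and proceed in three steps.

**Step A: learning the penalty.** Let $\hat\Sigma_j$ and $\hat\Sigma_j'$ be the averages of $\Phi_j(X_j^t)\otimes\Phi_j(X_j^t)$ over $1\le t\le n$ and $2n<t\le3n$, respectively. With $k=\lceil s\rceil$, set
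$$F_j=I+\hat\Sigma_j/\bar\lambda,\qquad F_j'=I+\hat\Sigma_j'/\bar\lambda,\qquad P_j=\frac1{k+1}\sum_{i=0}^kF_j^iF_j'F_j^i.$$
Let $z(x)=(1,\Phi_1(x_1),\dots,\Phi_p(x_p))$ and $z_t=z(X^t)$. The penalty operator is
$$A_0=16(p+1)hI+T\lambda\operatorname{diag}(0,P_1^{-1},\dots,P_p^{-1}).$$

**Step B: Huber updates.** Let $\psi_\sigma(y)=\max\{-\sigma,\min\{y,\sigma\}\}$ be the Huber score, with $\sigma=2p+12$. Use the batches
$$I_i=\{t:3n+(2i-1)h<t\le3n+2ih\},\qquad 1\le i\le\lfloor n/(2h)\rfloor.$$
Together they contain $N\asymp T$ times. Starting from $\beta_1=0$, set
$$A_i=A_{i-1}+\sum_{t\in I_i}z_t\otimes z_t,\qquad \beta_{i+1}=\Pi_i\Big(\beta_i-2A_i^{-1}\sum_{t\in I_i}\psi_\sigma(\langle\beta_i,z_t\rangle-Y^t)z_t\Big).$$
Here $\Pi_i$ projects onto $\{\|\beta\|^2\le p+4\}$ in the norm $\|\beta\|_{A_i}=\langle\beta,A_i\beta\rangle^{1/2}$.

**Step C: shifting and recentering.** For $t\in I_i$, the iterate $\beta_i$ is a function of the first $t-h$ observations. Apply that same function to the *last* $t-h$ observations, and call the result $\beta^{(t)}$. With $S=T^{1/(1+c)}$, output
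$$\hat f(x)=\frac1N\sum_i\sum_{t\in I_i}\langle\beta^{(t)},z(x)\rangle-\hat a,\qquad \hat a=\frac1N\sum_i\sum_{t\in I_i}\psi_S(\langle\beta_i,z_t\rangle-Y^t).$$

### 3.2 MINIMAX ANALYSIS

**Theorem 1.** *For all $T\ge1$, $\tau\in[1,\infty]$ and $1\le h\le T$,*
$$\mathcal M(T,\tau,h)\gtrsim\frac DT+T^{-\frac{2c}{1+c}}+\frac hT\,\mathbf 1\{p\ge2\}.$$
*The term $D/T$ arises already with one covariate and standard Gaussian innovations independent of the covariate process.*

**Theorem 2.** *Under Assumptions 1–4, for $1\le h\le T$, the forecaster of Section 3.1 satisfies*
$$\mathcal R_h(\hat f)\lesssim\frac DT+T^{-\frac{2c}{1+c}}+\frac hT.$$
*Hence this is the order of $\mathcal M(T,\tau,h)$ whenever $h=1$ or $p\ge2$.*

Substituting into (2) gives two special cases.

**Corollary 1.** *(i) Without mixing, for every $r\ge1/2$,*
$$\mathcal M(T,\infty,1)\asymp T^{-\frac1{1+b}}+T^{-\frac{2c}{1+c}}.$$
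*(ii) For $b=c=1$ and $\tau\le T$,*
$$\mathcal M(T,\tau,1)\asymp T^{-\frac{2r}{2r+1}}+T^{-1/2}(\tau/T)^{\min\{r,1\}-1/2}.$$

**Remark 1.** Part (i) with $b=1$ gives the limit of any mixing-free guarantee that is uniform over bounded kernels. The exponent $1/2$ is attainable exactly when $c\ge1/3$. No source condition of higher order improves it.

**Remark 2.** In part (ii) with $r>1/2$, the independent rate survives exactly when $\tau\lesssim T^{2\min\{r,1\}/(2r+1)}$. For $r\ge1$, dependence costs $\sqrt\tau/T$. So when the target is very smooth, a mixing time equal to a small power of $T$ already changes the rate.

## 4 EXAMPLES

The hard models in Theorem 1 change with $T$. This leaves room for a faster rate whose constant depends on the model. The first example rules out any gain in the exponent, in the spirit of the individual lower bounds of Antos et al. (2000). In both examples $p=1$, and the innovations are standard Gaussian and independent of the covariates.

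*Example A: one kernel, one process and one target.*

**Theorem 3.** *There is a continuous Mercer kernel on $[0,1]$, bounded by one, with the following property. For every sequence of forecasters $\hat f_T$, there are a stationary $\beta$-mixing covariate process and a target $f^*\in\bigcap_{r\ge1/2}\operatorname{range}(L^r)$ such that*
$$T^{1/2+\epsilon}\,\mathcal R_1(\hat f_T)\to\infty\quad\text{for every }\epsilon>0.$$

So mixing with no specified rate does not remove the barrier.

*Example B: the linear spline kernel.* The preceding kernels are irregular. A particular regular kernel may allow a better rate, but it can also have a barrier.

**Theorem 4.** *Let $K(x,y)=\min\{x,y\}$ and $r\ge1/2$. For every $T$ and every forecaster, some stationary, possibly non-ergodic, model satisfying Assumption 3 has $\mathcal R_1\gtrsim T^{-4/5}$. Its covariate density lies between $1/2$ and $2$.*

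For this kernel and such densities, independent data allow $T^{-4r/(4r+1)}$ (Blanchard & Mücke, 2018). That is faster for every $r>1$.

## 5 CONCLUSION

For worst-case bounded kernels, the exponent $1/2$ of Wang et al. (2022) cannot be improved without quantitative mixing, whatever the source exponent. Formula (2) gives the gain from each mixing time. Our results concern expected error, stationary data, fixed $p$ and $r\ge1/2$. They do not address adaptation to unknown parameters or the performance of the sparse estimator of Wang et al. itself.

## A PROOF SKETCH AND COMMON TOOLS

The quantity $B(\lambda)$ measures the part of the target whose direction the observed covariates do not reveal. The lower bound interleaves two streams. A slow stream makes an unknown direction smooth in the sense of Assumption 3, without revealing it. A fast stream keeps asking for its coordinates. The upper bound learns a penalty under which the target has expected squared norm $O(B(\lambda))$, at a log-determinant cost of $O(D)$.

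We use three standard facts.

*Feature form of the source condition.* Let $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$ and $\Sigma=\mathbb E\,\Phi(X)\otimes\Phi(X)$. Apply the polar decomposition to the map $\theta\mapsto\langle\theta,\Phi(\cdot)\rangle\in L_2$. It shows that $L$ and $\Sigma$ have the same nonzero eigenvalues, and that Assumption 3 is equivalent to
$$f^*=\langle\theta,\Phi(\cdot)\rangle,\qquad\theta=\Sigma^sw,\qquad\|w\|\le1.\tag{3}$$

*Realizing features on $[0,1]$.* Any finite subset of a Euclidean unit ball lies on a polygonal path $\Phi$ from $[0,1]$ into that ball. The path defines a continuous kernel bounded by one. We fix one preimage of each vector and identify covariates with feature vectors.

**Lemma 1** (Assouad; see Tsybakov, 2009). *Let $Q_\omega$, $\omega\in\{\pm1\}^d$, satisfy $\mathrm{TV}(Q_\omega,Q_{\omega'})\le1/2$ whenever $\omega,\omega'$ differ in one coordinate. Then every $\mathbb R^d$-valued estimator has $\max_\omega\mathbb E_\omega\|\hat\omega-\omega\|^2\ge d/4$.*

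## B PROOF OF THEOREM 1

Unused covariates are constant and have zero kernels.

### B.1 THE TERM $D/T$

Set
$$\mu=\lambda/16,\quad\eta=\bar\lambda/16,\quad k=\lfloor\bar\lambda^{-b}\rfloor,\quad q=\lfloor(\bar\lambda/\lambda)^b\rfloor,\quad d=kq.$$
Then $D/4\le d\le D$ and $k\eta\asymp\bar\lambda^{1-b}$, and both $k\eta$ and $d\mu$ are at most $1/16$. Take orthonormal vectors $u$ and $e_{il}$, for $i\le k$ and $l\le q$. For $\omega\in\{\pm1\}^d$, put
$$v_i=q^{-1/2}\sum_l\omega_{il}e_{il},\qquad v=k^{-1/2}\sum_iv_i.$$
The parameters $\nu\in[k\eta,1/2]$ and $\delta\in\{0,(16m\bar\lambda)^{-1/2}\}$ are chosen below. Define
$$W=\begin{cases}u&\text{with probability }\nu,\\ (u\pm v_i)/\sqrt2&\text{with probability }\eta(1\pm\delta)/2,\quad i\le k,\\ 0&\text{otherwise.}\end{cases}$$
Let $W^t$ be the stationary chain that is redrawn from this law with probability $m/T$ at each step and otherwise stays put. Independently at each time, select
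$$X^t=\begin{cases}W^t&\text{with probability }1/2,\\ e_{il}&\text{with probability }\mu,\quad\text{for each }(i,l),\\ 0&\text{otherwise.}\end{cases}$$
One kernel realizes these vectors for all $\omega$. The innovations are independent standard Gaussians, so Assumption 1 holds.

**Lemma 2.** *There is a constant $c_0\in(0,1/4]$ with the following property. For $R^2=c_0B(\lambda)$, one can choose $\nu,\delta,\alpha$ independently of $\omega$ so that every model with target $\theta_\omega=\alpha u+Rv$ satisfies Assumptions 2–4.*

*Proof.* Let $U$ be a centered square-integrable function of $(X^t)_{t\ge g}$, where $g\ge1$, and let $\varphi(w)=\mathbb E[U\mid W^g=w]$. The conditional mean of $U$ given everything up to time zero is $(1-m/T)^g\varphi(W^0)$. Hence $\varrho(g)\le(1-m/T)^g\le e^{-g/\tau}$, which gives Assumption 4.

The covariance operator is
$$\Sigma=\mu\sum_{i,l}e_{il}\otimes e_{il}+\Big(\frac\nu2+\frac{k\eta}4\Big)u\otimes u+\frac\eta4\sum_iv_i\otimes v_i+\zeta(u\otimes v+v\otimes u),$$
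where $\zeta=\eta\delta\sqrt k/4$. Use an orthonormal basis containing $u,v_1,\dots,v_k$. By concavity, $\operatorname{tr}\Sigma^b$ is at most the sum of the $b$-th powers of the diagonal entries. That sum is at most $1+k\eta^b+d\mu^b\le3$, which gives Assumption 2.

There are two ways to satisfy (3).

(a) Take $\delta=0$ and $\alpha=0$. Then $v$ is an eigenvector with eigenvalue at least $\eta/4$. Every $R^2\le(\eta/4)^{2s}\asymp\bar\lambda^{2s}$ is admissible.

(b) Take $\delta=(16m\bar\lambda)^{-1/2}$. The plane spanned by $u,v$ is invariant, and there $\Sigma$ has the matrix
$$\begin{pmatrix}\nu/2+k\eta/4&\zeta\\ \zeta&\mu+\eta/4\end{pmatrix},$$
which does not depend on $\omega$. Its top eigenvalue $\Lambda$ lies in $[\nu/2,2\nu]$ and is at least $\zeta$. Its nonnegative unit eigenvector $(\cos\phi,\sin\phi)$ satisfies $\Lambda\sin\phi\ge\zeta\cos\phi$. Thus $\sin\phi\ge\zeta/(\sqrt2\Lambda)$.

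Multiples of this eigenvector of length at most $\Lambda^s$ satisfy (3). They allow every $R^2$ up to
$$\Lambda^{2s}\sin^2\phi\gtrsim\nu^{2s-2}k\eta/m.$$
Choose $\nu=k\eta$ if $1/2<s\le1$, and $\nu=1/2$ if $s>1$. In both cases the right side has order $\bar\lambda^\gamma/m$.

For $s>1/2$, use the better of (a) and (b). For $s\le1/2$, option (a) suffices because $1/m\le\bar\lambda^{2s}$. $\square$

**Lemma 3.** *If $\omega,\omega'$ differ only at $(i,l)$, their sample laws are within total variation distance $1/2$.*

*Proof.* We have $\theta_\omega-\theta_{\omega'}=\pm2Rd^{-1/2}e_{il}$. By (1),
$$4T\mu R^2/d\le c_0\le1/4.\tag{4}$$
The path $W^1,\dots,W^T$ uses at most $2m$ draws in expectation.

*Case $\lambda<1/m$.* Consider the event that no atom with index $i$ is drawn. It has the same probability in both models, at least $1-2m\eta=7/8$. Given this event, the covariates have the same law, and the response means differ only when $X^t=e_{il}$. The conditional Kullback–Leibler divergence is therefore $2T\mu R^2/d$.

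*Case $\lambda\ge1/m$.* Here $q=1$ and $\eta=\mu$. The two laws of $W$ differ by swapping the probabilities of $(u\pm e_{i1})/\sqrt2$. Since $\delta\le1/4$, their divergence is $\eta\delta\log\frac{1+\delta}{1-\delta}\le4\eta\delta^2$. The covariate paths thus have divergence at most $8m\eta\delta^2\le1/32$, and total variation distance at most $1/8$.

With the covariate law held fixed, changing the target gives divergence
$$\frac{2TR^2}d\langle e_{i1},\Sigma e_{i1}\rangle\le\frac{4T\mu R^2}d.$$

In either case, (4) and Pinsker's inequality bound the total variation distance by $1/8+\sqrt{1/8}<1/2$. $\square$

The selection at time $T+h$ is independent of the sample, so
$$\mathcal R_h(\hat f)\ge\mu\sum_{i,l}\mathbb E\big(\hat f(e_{il})-R\omega_{il}/\sqrt d\big)^2.$$
By Lemmas 1–3, for some $\omega$ this is at least $\mu R^2/4\asymp\lambda B(\lambda)=D/T$.

### B.2 THE MOMENT AND HORIZON TERMS

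The moment term is the usual two-point bound for a mean (Devroye et al., 2016). Take $K_1\equiv1$ and constant covariates. Let $\xi_t$ be i.i.d. Bernoulli variables with mean $1/(2T)$, and consider
$$Y^t=\pm\tfrac12(2T)^{1/(1+c)}\xi_t,\qquad f^*\equiv\pm\tfrac12(2T)^{-c/(1+c)}.$$
Minkowski's inequality gives $\mathbb E|\varepsilon^t|^{1+c}\le1$. Under either sign, all responses are zero with probability at least $1/2$. One of the two risks is therefore $\gtrsim T^{-2c/(1+c)}$.

For the horizon term, take $K_1(x,y)=K_2(x,y)=xy$. Let $S^t$ repeat a pattern of $T+h-1$ zeros followed by $h$ ones, with a uniform phase. Independently, let $X_1^t$ be i.i.d. fair bits, and put $X_2^t=X_1^t+S^t\bmod2$. Each covariate alone is i.i.d. With Gaussian innovations, both targets $f^*=\pm2^{-s}(x_1-x_2)$ satisfy Assumptions 1–4.

With probability at least $h/(3T)$, we have $S^1=\dots=S^T=0$ and $S^{T+h}=1$. On that event the sample does not depend on the sign, while $|f^*(X^{T+h})|=2^{-s}$. One of the two risks is at least $4^{-s}h/(3T)$. This proves Theorem 1. $\square$

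## C PROOF OF THEOREM 2

By (3), $\|\theta_j\|\le1$ and $|f^*|\le p$. This settles the case $h>T/16$. Assume now that $h\le T/16$, so that $n\ge T/8$.

### C.1 THE LEARNED PENALTY

**Lemma 4.** *For each $j$,*
$$P_j\succeq I,\qquad\mathbb E\log\det P_j\lesssim D,\qquad\mathbb E\langle\theta_j,P_j^{-1}\theta_j\rangle\lesssim B(\lambda).$$

*Proof.* Drop the index $j$, and write $\ell=\bar\lambda\ge1/m$ and $k=\lceil s\rceil$. Each $F^iF'F^i\succeq I$, which gives the first claim.

The map $A\mapsto\log\det(I+A)$ is increasing, concave and subadditive on positive trace-class operators. Hence $\log\det P\le\sum_{i\le k}(2i\log\det F+\log\det F')$. Since $\log(1+y)\le y^b/b$,
$$\log\det(I+\Sigma/y)\le3y^{-b}/b\qquad(y>0).\tag{5}$$
Jensen's inequality and $\ell\ge\lambda$ give the second claim.

For the third claim we need a covariance bound. Let $U,V$ be Hilbert-valued functions of the past and future of this covariate, separated by a lag $g$. Expanding in an orthonormal basis gives
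$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le\varrho(g)\,(\mathbb E\|U\|^2\,\mathbb E\|V\|^2)^{1/2}.\tag{6}$$
Let $x=\Phi(X^0)$, and note that $\min\{1,(1+2e\tau)/n\}\lesssim1/m$. Summing (6) over lags shows that, for a deterministic bounded operator $Q$ and vector $v$,
$$\mathbb E\|Q(\hat\Sigma-\Sigma)v\|^2\lesssim m^{-1}\,\mathbb E\big[\|Qx\|^2\langle x,v\rangle^2\big].\tag{7}$$
The same holds for $\hat\Sigma'$.

*Decomposing the target.* Put $G=(I+\Sigma/\ell)^{-1}$ and $\Delta=(\Sigma-\hat\Sigma)/\ell$. Iterating $I=FG+\Delta G$ gives
$$\theta=\sum_{i=0}^kF^iu_i,\qquad u_k=G^k\theta,\qquad u_i=\Delta G^{i+1}\theta\quad(i<k).$$
Since $P\succeq F^iF'F^i/(k+1)$, the triangle inequality yields
$$\langle\theta,P^{-1}\theta\rangle\lesssim\sum_{i=0}^k\langle u_i,F'^{-1}u_i\rangle.$$
The term $i=k$ is at most $\|G^k\Sigma^s\|^2\le\ell^{2s}$, because $k\ge s$.

*Replacing $F'^{-1}$ by $G$.* For deterministic $u$, write $u=F'Gu+\ell^{-1}(\Sigma-\hat\Sigma')Gu$. Use (7), $\mathbb EF'=G^{-1}$ and $G\Sigma G\preceq\ell G$ to get
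$$\mathbb E\langle u,F'^{-1}u\rangle\le2\langle u,Gu\rangle+2\ell^{-2}\,\mathbb E\|(\Sigma-\hat\Sigma')Gu\|^2\lesssim\Big(1+\frac1{m\ell}\Big)\langle u,Gu\rangle.$$
Recall that $m\ell\ge1$.

For $i<k$, the vector $u_i$ depends only on the first block, and $\|u_i\|\le m$. Also $\|I-F'^{-1}\|_{\rm HS}\le m$. Apply (6) to $u_i\otimes u_i$ and $I-F'^{-1}$, with $\varrho(n)\le e^{1-m/8}$:
$$\mathbb E\langle u_i,F'^{-1}u_i\rangle\lesssim\mathbb E\langle u_i,Gu_i\rangle+m^3e^{-m/8}.$$
The last term is $\lesssim m^{-2}\le\ell^\gamma/m$.

*Bounding the remainder.* Write $u_i=(\Sigma-\hat\Sigma)v$, where $v=(\Sigma+\ell)^{-1}\Sigma^sG^iw$. By (7),
$$\mathbb E\langle u_i,Gu_i\rangle\lesssim\langle v,Mv\rangle/m,\qquad M=\mathbb E\big[\langle x,Gx\rangle\,x\otimes x\big].$$
We have $M\preceq\Sigma$ and $\|M\|\le\operatorname{tr}(G\Sigma)\le3\ell^{1-b}$.

If $s\le1/2$, then $\langle v,\Sigma v\rangle\le\ell^{2s-1}$. Thus $\langle v,Mv\rangle/m\le\ell^{2s}$.

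If $s>1/2$, put $\kappa=\min\{2s-1,1\}$, so that $\gamma=(1-b)\kappa$. Operator monotonicity of the power $1-\kappa$ gives
$$M\preceq\|M\|^\kappa M^{1-\kappa}\preceq3\ell^\gamma\Sigma^{1-\kappa}.$$
Since $2s+1-\kappa\ge2$ and $\|\Sigma\|\le1$, we have $\langle v,\Sigma^{1-\kappa}v\rangle\le1$. Thus $\langle v,Mv\rangle/m\le3\ell^\gamma/m$. $\square$

### C.2 CUMULATIVE ERROR

Let $\Psi(y)=\mathbb E\psi_\sigma(y-\varepsilon^0)$. This function is nondecreasing and $1$-Lipschitz, with $|\Psi(0)|\le1$. By Markov's inequality, its slope is at least $1/2$ on $[-\sigma+2,\sigma-2]$. It therefore has a zero $a\in[-2,2]$.

Put $\vartheta=(a,\theta_1,\dots,\theta_p)$, so that $\|\vartheta\|^2\le p+4$. For $t\in I_i$, let $e_t=\langle\beta_i-\vartheta,z_t\rangle$. Sums over $t$ below run over all batches unless stated otherwise.

**Lemma 5.** $\ \mathbb E\sum_te_t^2\lesssim D+h$.

*Proof.* The residual $\langle\beta_i,z_t\rangle-Y^t$ equals $a+e_t-\varepsilon^t$, and $|a+e_t|\le2p+10=\sigma-2$. Let $\chi_t$ be its Huber score and $\bar\chi_t=\mathbb E[\chi_t\mid\mathcal F_t]=\Psi(a+e_t)$. Then
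$$\bar\chi_te_t\ge e_t^2/2,\qquad|\bar\chi_t|\le|e_t|.$$
Projection is nonexpansive and $A_i^{-1}\preceq A_{i-1}^{-1}$, so
$$\|\beta_{i+1}-\vartheta\|_{A_i}^2\le\|\beta_i-\vartheta\|_{A_{i-1}}^2+\sum_{t\in I_i}(e_t^2-4\chi_te_t)+4\Big\|\sum_{t\in I_i}\chi_tz_t\Big\|_{A_{i-1}^{-1}}^2.$$
Let $q_i=\sum_{t\in I_i}\|z_t\|_{A_{i-1}^{-1}}^2$. The choice of $A_0$ gives $q_i\le1/16$. The vectors $(\chi_t-\bar\chi_t)A_{i-1}^{-1/2}z_t$, $t\in I_i$, are martingale differences. Their orthogonality and the Cauchy–Schwarz inequality give
$$\mathbb E\Big\|\sum_{t\in I_i}\chi_tz_t\Big\|_{A_{i-1}^{-1}}^2\le2\sigma^2\,\mathbb Eq_i+\frac18\,\mathbb E\sum_{t\in I_i}e_t^2.$$
Taking expectations and telescoping,
$$\frac12\,\mathbb E\sum_te_t^2\le\mathbb E\|\vartheta\|_{A_0}^2+8\sigma^2\,\mathbb E\sum_iq_i.$$
By Lemma 4 and (1), the first term on the right is $\lesssim h+T\lambda B(\lambda)=h+D$.

For the second term, $q_i\le2\log(1+q_i)\le2\log\det(A_{i-1}^{-1}A_i)$. Hence
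$$\sum_iq_i\le2\log\det(I+A_0^{-1/2}VA_0^{-1/2}),\qquad V=\sum_tz_t\otimes z_t.$$
Let $V_1,\dots,V_p$ be the diagonal blocks of $V$ belonging to the covariates. Then
$$V\preceq(p+1)\operatorname{diag}(T,V_1,\dots,V_p),\qquad A_0\succeq\operatorname{diag}(1,T\lambda P_1^{-1},\dots,T\lambda P_p^{-1}).$$
For $P\succeq I$ and $W\succeq0$, we have $I+P^{1/2}WP^{1/2}\preceq P^{1/2}(I+W)P^{1/2}$. The log-determinant above is therefore at most
$$\log(1+(p+1)T)+\sum_j\Big[\log\det P_j+\log\det\Big(I+\frac{(p+1)V_j}{T\lambda}\Big)\Big].$$
Its expectation is $\lesssim\log T+D$, by Lemma 4, Jensen's inequality and (5). Finally, $\log T\lesssim D$ by (2). $\square$

### C.3 FORECAST ERROR

By stationarity, $(\beta^{(t)},z_{T+h})$ has the same law as $(\beta_i,z_t)$ for $t\in I_i$. Convexity and Lemma 5 give
$$\mathbb E\Big(\frac1N\sum_t\langle\beta^{(t)},z_{T+h}\rangle-f^*(X^{T+h})-a\Big)^2\le\frac1N\sum_t\mathbb Ee_t^2\lesssim\frac{D+h}T.$$

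It remains to estimate $a$. Given $\mathcal F_t$, the residual has mean $a+e_t$ and a bounded $(1+c)$-th moment. Clipping at $S$ changes its conditional mean by $O(S^{-c})$ and leaves conditional variance $O(S^{1-c})$. Martingale orthogonality gives
$$\mathbb E(\hat a-a)^2\lesssim S^{-2c}+\frac{S^{1-c}}N+\frac1N\sum_t\mathbb Ee_t^2\lesssim T^{-\frac{2c}{1+c}}+\frac{D+h}T.$$
Adding the two bounds proves the upper bound. The statement about $\mathcal M$ follows from Theorem 1 and $D\ge1$. $\square$

## D PROOFS OF THEOREMS 3 AND 4

**Proof of Theorem 3.** Take orthonormal vectors $e_{k,i}$, for $k\ge1$ and $i\le2^k$. For signs $\omega=(\omega_{k,i})$, put $v_k=2^{-k/2}\sum_i\omega_{k,i}e_{k,i}$.

*The kernel.* On $[1/(k+1),1/k]$, let $\Phi$ be a polygonal loop, based at zero, through all vectors $e_{k,i}/k$ and all possible vectors $v_k/k$. With $\Phi(0)=0$, this is a continuous path in the unit ball.

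*The process.* Let $w_k=1/((k+1)(k+2))$ for $k\ge0$. Divide time into a stationary renewal sequence of spells. Type $0$ has length one, and type $k\ge1$ has length $2\cdot4^k$. Draw types with probabilities proportional to $w_k$ divided by the length, so that type $k$ occupies a fraction $w_k$ of the time.

Given the spells, draw the covariates independently. In a spell of type $k\ge1$, they are uniform on $\{e_{k,i}/k\}_i$. In a spell of type $0$, the covariate is $v_k/k$ with probability $2w_k$, for $k\ge1$. The triple (type, age of spell, covariate) is a stationary, irreducible and aperiodic chain on a countable set. Every such chain is $\beta$-mixing (Bradley, 2005).

*The target.* Each $v_k$ is an eigenvector of $\Sigma$ with eigenvalue at least $w_k/k^2$. Hence $\theta=\sum_ke^{-\sqrt k}v_k$ lies in the range of every power of $\Sigma$.

*The error.* For $T\ge2$, choose $k$ with $4^{k-1}<T\le4^k$, and put $d=2^k$. With probability at least $w_k/2$, the times $1,\dots,T+1$ lie in one spell of type $k$. Given this event, the data are i.i.d., with
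$$f^*(e_{k,i}/k)=\alpha\omega_{k,i},\qquad\alpha=e^{-\sqrt k}/(k\sqrt d).$$
Let $Q_\omega$ be the conditional sample law and $Q_0$ its version with zero target. Then $\mathrm{KL}(Q_\omega\|Q_0)=T\alpha^2/2=o(d)$.

Let $E_\omega$ be the event that $\hat f_T(e_{k,i}/k)$ has sign $\omega_{k,i}$ for at least $3d/4$ indices. For independent uniform signs, Hoeffding's inequality shows that the average of $Q_0(E_\omega)$ over $\omega$ is at most $e^{-d/8}$. Since $d\ge\sqrt T$, Markov's inequality and the Borel–Cantelli lemma provide one $\omega$ with $Q_0(E_\omega)\le e^{-d/16}$ for all large $T$. For that $\omega$, the data-processing inequality gives
$$Q_\omega(E_\omega)\le\frac{\mathrm{KL}(Q_\omega\|Q_0)+\log2}{d/16}\to0.$$
Outside $E_\omega$, the error is at least $\alpha$ at a quarter of the indices. For all large $T$, therefore,
$$\mathcal R_1(\hat f_T)\ge w_k\alpha^2/16=T^{-1/2-o(1)}.\qquad\square$$

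**Proof of Theorem 4.** Let $d=\lceil T^{1/5}\rceil$, and fix a nonzero smooth function $\varphi$ with compact support in $(0,1)$. Define
$$\varphi_i(x)=\delta d^{-2}\varphi\big(2d(x-\tfrac12)-i+1\big),\qquad f_\omega(x)=\sin(\pi x/2)+\sum_{i=1}^d\omega_i\varphi_i(x).$$
The bumps have disjoint supports in $(1/2,1)$. For a small absolute constant $\delta$, we have $|f_\omega|\le2$, and $q_\omega=-f_\omega''/f_\omega$ lies within ten percent of $\pi^2/4$. Put $Z_\omega=\int q_\omega<3$. The density $\rho_\omega=q_\omega/Z_\omega$ then lies in $[9/11,11/9]$.

The kernel $\min\{x,y\}$ is the Green function of $-d^2/dx^2$ with boundary conditions $f(0)=f'(1)=0$. Hence $Lf_\omega=f_\omega/Z_\omega$ under $\rho_\omega$, and $f^*=3^{-r}f_\omega/2$ satisfies Assumption 3.

Toss one fair coin. On heads, draw all covariates i.i.d. uniformly. On tails, draw them i.i.d. from the density $2\rho_\omega-1$. The resulting process is stationary with marginal $\rho_\omega$.

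Given heads, neighbouring models have divergence $O(T\delta^2d^{-5})$, which is at most $1/2$ for small $\delta$. Project the error onto the orthogonal functions $\varphi_i$, and apply Pinsker's inequality and Lemma 1. For some $\omega$,
$$\mathcal R_1(\hat f)\gtrsim d\,\|\varphi_1\|_2^2\asymp d^{-4}\asymp T^{-4/5}.\qquad\square$$
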